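# Better Points Can Exponentially Slow Monotone FISTA with Variable Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone FISTA with variable acceleration (MFISTA-VA) may replace the output of its proximal-gradient step by a better point, and it turns the resulting decrease of the cost into extra momentum. We ask whether a better point can do harm. Let the step-size be $1/L$, with $L$ at least the Lipschitz constant of the gradient. Without better points the error after $k$ iterations is $O(1/k)$. With arbitrary better points it is $O(LD^2/\ln^2k)$, provided that the iterates stay within distance $D$ of the solution set. We prove that this logarithmic rate is the exact worst case over all dimensions, both for every fixed shift $\mu>1$ and for exact line search. The examples have a least-squares data term, a polyhedral regularizer and a dimension that grows with the number of iterations. For these two rules, no dimension-free bound in terms of $L$ and the initial distance alone tends to zero, and in Hilbert space the method can fail to minimize.

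**Keywords:** proximal-gradient methods; FISTA; line search; worst-case complexity; compressed sensing

## I. INTRODUCTION

In compressed sensing magnetic resonance imaging (MRI), an image is recovered from undersampled data by minimizing

$$\Psi(x)=f(x)+\phi(x),\qquad x\in\mathbb C^n. \tag{1}$$

Here $f$ and $\phi$ are real-valued and convex, and $\nabla f$ has Lipschitz constant $\mathcal L$. Typically $f$ is a least-squares data term and $\phi$ is a nonsmooth regularizer. We assume that the set $X^*$ of minimizers is nonempty, and write $\Psi^*$ for the minimum and $R=\operatorname{dist}(x_0,X^*)$. We regard $\mathbb C^n$ as a real space, so $\langle\cdot,\cdot\rangle$ is the real part of the complex scalar product.

Beck and Teboulle's FISTA [2] and its monotone version MFISTA [3], with step-size $1/L$ and $L\ge\mathcal L$, satisfy

$$\Psi(x_k)-\Psi^*\le \frac{2LR^2}{(k+1)^2}. \tag{2}$$

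Zibetti, Helou, Regatte and Herman [1] proposed MFISTA-VA, which adds two ingredients. The next iterate may be any point $\bar x_k$ that improves on the proximal-gradient output. A number $\eta_k$, which grows with this improvement, then scales an extra momentum term. They proved that

$$\Psi(x_k)-\Psi^*\le \frac{2L_kR^2}{\eta_k(k+1)^2} \tag{3}$$

if the ratios $L_k/\eta_k$ are positive and nondecreasing. The algorithm does not enforce this condition, and they conjectured that it can be relaxed. For $\bar x_k$ they used a shift with coefficient $\mu=1.5$ and also suggested line search, as in [4].

The closest later work is [5], where $\eta_k$ is truncated so that the ratios are monotone. Other methods that profit from observed progress or from variable step-sizes adjust the momentum weights accordingly [6–8]. MFISTA-VA leaves those weights fixed.

Since a better point can only increase $\eta_k$, (3) suggests that it can only help. Can it instead make the method slower, and by how much?

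Our main result answers this up to constants. Let $L_k=L\ge\mathcal L$, and consider all problems, in all dimensions, whose initial sublevel set lies within distance $D$ of $X^*$. For any fixed shift $\mu>1$, and for exact line search, the worst-case error after $N\ge2$ iterations is

$$\Theta\!\left(\frac{LD^2}{\ln^2N}\right). \tag{4}$$

Thus reaching a small error $\varepsilon$ takes $\exp\big(\Theta(\sqrt{LD^2/\varepsilon})\big)$ iterations in the worst case, whereas MFISTA takes $O(\sqrt{LD^2/\varepsilon})$. Each of the two ingredients, used alone, has a polynomial rate.

Counterexamples for momentum methods are often obtained from cycles [9]. The cost cannot increase here, so we construct a long path on which it is almost constant. The path is turned into a function by the standard device of taking a maximum of affine functions, as in convex interpolation [10].

Section II recalls the algorithm, and Section III explains the mechanism informally. Upper bounds are proved in Section IV and lower bounds in Section V. Sections VI and VII contain a discussion and a summary.

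## II. REVIEW OF MFISTA-VA

Define

$$Q_L(z,y)=f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|z-y\|^2+\phi(z),$$

and let $P_L(y)$ be the minimizer of $Q_L(\cdot,y)$. The method of [1] is the following.

**Algorithm 1** MFISTA-VA

1. **set** $t_1=1$, $y_1=x_0$
2. **for** $k=1,2,\dots$ **do**
3. &emsp;**set** $z_k=P_{L_k}(y_k)$
4. &emsp;**set** $x_k=\arg\min\{\Psi(x):x\in\{\bar x_k,z_k,x_{k-1}\}\}$
5. &emsp;**set** $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\,\big)/2$
6. &emsp;**set** $\eta_k=1+2\,\dfrac{Q_{L_k}(z_k,y_k)-\Psi(x_k)}{L_k\|z_k-y_k\|^2}$
7. &emsp;**set** $y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1})+\frac{t_k}{t_{k+1}}(z_k-x_k)+\frac{t_k}{t_{k+1}}(\eta_k-1)(z_k-y_k)$
8. **end for**

If $z_k=y_k$, then this point is a minimizer and we stop. The *shift rule* is

$$\bar x_k=x_{k-1}+\mu(z_k-x_{k-1}) \tag{5}$$

with $\mu>1$ fixed. The *line-search rule* takes for $\bar x_k$ a minimizer of $\Psi$ on the ray from $x_{k-1}$ through $z_k$.

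With $t_0=0$ we have $t_k^2-t_k=t_{k-1}^2$, $t_k\le t_{k-1}+1$ and $t_k\ge(k+1)/2$ for $k\ge1$. The usual quadratic upper bound on $f$ gives

$$\eta_k\ge2-\mathcal L/L_k. \tag{6}$$

## III. THE EFFECT OF A BETTER POINT

This section is informal. Suppose that $f=0$, $L_k=1$ and $\phi$ is affine along the shift, with gradient $g$. Put $\Delta=z_k-x_{k-1}$. If the shifted point is accepted, then

$$\eta_k=2+2(\mu-1)\frac{|\langle g,\Delta\rangle|}{\|g\|^2}.$$

The extra momentum is proportional to $(\eta_k-1)g$, so it does not vanish as $g$ tends to zero. One step down a very gentle slope can multiply the speed $\|y_{k+1}-x_k\|$ by a constant factor while hardly reducing the cost. We call such a step a *boost*.

Take $D=1$ and let the current error be $d$. At a speed of order $\sqrt d$, the iterates can travel along a level set. The momentum coefficients then reduce the speed only by a constant factor each time $k$ doubles. A bounded number of boosts restores it, and each boost reduces the error by a fraction of order $\sqrt d$. Hence $d^{-1/2}$ grows by a constant when $k$ doubles, which gives (4). Theorem 2 shows that nothing slower is possible, and Theorem 7 shows that this behavior occurs.

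## IV. CONVERGENCE ANALYSIS

Let $x^*$ be the minimizer nearest to $x_0$. Put $d_k=\Psi(x_k)-\Psi^*$, $a_k=t_k^2d_k$ and $s_k=\eta_k/L_k$. Define

$$v_k=t_{k+1}y_{k+1}-(t_{k+1}-1)x_k,\qquad \rho_k=\|v_k-x^*\|,$$

so that $\rho_0=R$. The first lemma rearranges the basic inequality of [1].

**Lemma 1.** *Suppose that $s_k>0$. For every $x$, the point $p=t_kx-(t_k-1)x_{k-1}$ satisfies*

$$\|v_k-p\|^2-\|v_{k-1}-p\|^2\le2s_kt_k^2\big(\Psi(x)-\Psi(x_k)\big). \tag{7}$$

*In particular,*

$$\rho_k^2-\rho_{k-1}^2\le2s_k(a_{k-1}-a_k). \tag{8}$$

*Proof:* By [1, Lemma 3], for every $x$,

$$\Psi(x)-\Psi(x_k)\ge\frac{\eta_kL_k}2\|z_k-y_k\|^2+L_k\langle z_k-y_k,y_k-x\rangle .$$

With $w_k=y_k+\eta_k(z_k-y_k)$, this says that

$$\|w_k-x\|^2-\|y_k-x\|^2\le 2s_k\big(\Psi(x)-\Psi(x_k)\big).$$

Step 7 gives $v_k=t_kw_k-(t_k-1)x_{k-1}$. Therefore $v_k-p=t_k(w_k-x)$ and $v_{k-1}-p=t_k(y_k-x)$, which proves (7). For (8), take $x=x^*/t_k+(1-1/t_k)x_{k-1}$ and use convexity. ■

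**Theorem 2.** *Let the points $\bar x_k$ be arbitrary. Suppose that $s_k\ge s>0$ for all $k\ge1$ and that $\operatorname{dist}(x_k,X^*)\le D$ for all $k\ge0$. Then, for $k\ge1$,*

$$\Psi(x_k)-\Psi^*\le\frac{25D^2}{2s\ln^2\big((k+3)/2\big)}. \tag{9}$$

*For constant $L_k=L>\mathcal L/2$ one may take $s=(2L-\mathcal L)/L^2$, and for $L\ge\mathcal L$ one may take $s=1/L$.*

*Proof:* We may assume that $d_k>0$. Put

$$E_k=(\rho_k^2+2sa_k)^{1/2},\qquad u_k=D/\sqrt{2sd_k}.$$

The $u_k$ are nondecreasing, and $E_k\ge t_kD/u_k$. We claim that

$$E_k\le E_{k-1}\,e^{4(u_k-u_{k-1})}. \tag{10}$$

If $a_k\ge a_{k-1}$, then (8) gives $E_k\le E_{k-1}$.

Otherwise $k\ge2$ and $\xi:=1-d_k/d_{k-1}>1/t_k$. Let $\hat x$ be the minimizer nearest to $x_{k-1}$, and apply (7) to the convex combination

$$x=(1-\xi)x_{k-1}+x^*/t_k+(\xi-1/t_k)\hat x .$$

Convexity gives $\Psi(x)\le\Psi(x_k)$, so $\|v_k-p\|\le\|v_{k-1}-p\|$. Moreover,

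$$p-x^*=(t_k\xi-1)(\hat x-x_{k-1}),\qquad t_k\xi-1\le(t_k-1)\xi\le t_{k-1}\xi .$$

It follows that $\rho_k\le\rho_{k-1}+2Dt_{k-1}\xi$. Since $a_k<a_{k-1}$,

$$E_k\le E_{k-1}+2Dt_{k-1}\xi\le E_{k-1}(1+2\xi u_{k-1}).$$

Now (10) follows from $u_k=u_{k-1}(1-\xi)^{-1/2}\ge u_{k-1}(1+\xi/2)$.

As $E_0=R\le D$, we obtain $E_k\le De^{4u_k}$. Hence $t_k\le u_ke^{4u_k}\le e^{5u_k}-1$, which implies (9). The stated values of $s$ come from (6). ■

Without better points the rate is polynomial and does not involve $D$.

**Proposition 3.** *If $L_k=L\ge\mathcal L$ and $\bar x_k=z_k$ for all $k$, then $\Psi(x_k)-\Psi^*\le LR^2/(k+1)$ for $k\ge1$.*

*Proof:* Put $F_k=\rho_k^2+4a_k/L$. If $a_k<a_{k-1}$, then $x_k=z_k$. In that case convexity of $f$ gives $\eta_k\le2$, and (8) gives $F_k\le F_{k-1}$.

Otherwise we use $\eta_k\ge1$ and $d_k\le d_{k-1}$ to get

$$F_k-F_{k-1}\le\frac2L(a_k-a_{k-1})\le\frac2Lt_kd_k\le\frac{F_k}{2t_k}.$$

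Thus $F_1\le2R^2$. For $k\ge2$, the inequality $t_{k-1}/t_k=\sqrt{1-1/t_k}\le1-1/(2t_k)$ shows that $F_k/t_k\le F_{k-1}/t_{k-1}$. Hence $d_k\le LR^2/(2t_k)$. ■

## V. WORST-CASE EXAMPLES

Fix $\mu>1$. Until Theorem 7 we take $f=0$ and $L_k=1$, and work in a real Hilbert space with orthonormal basis $(e_j)_{j\in\mathbb Z}$. We write $x^{(j)}=\langle x,e_j\rangle$ and $\gamma_k=t_k/t_{k+1}$.

We first prescribe the iterations and then produce the function. A *formal run* is determined by $x_0$, a number $d_0$, the momentum $m_0=0$, and vectors $g_1,g_2,\dots$. At iteration $k$ put

$$\Delta_k=m_{k-1}-g_k,\qquad \ell_k(x)=d_{k-1}+\langle g_k,x-x_{k-1}\rangle .$$

We require $\langle g_k,\Delta_k\rangle\ne0$. If $\langle g_k,\Delta_k\rangle<0$, the iteration is an *advance*, and we set $x_k=x_{k-1}+\mu\Delta_k$ and

$$m_k=\gamma_k\left[\Big(1-\frac\mu{t_k}\Big)\Delta_k-\Big(1-2(\mu-1)\frac{\langle g_k,\Delta_k\rangle}{\|g_k\|^2}\Big)g_k\right]. \tag{11}$$

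If $\langle g_k,\Delta_k\rangle>0$, it is a *turn*, and we set $x_k=x_{k-1}$ and

$$m_k=\gamma_k\left[m_{k-1}-2\frac{\langle g_k,m_{k-1}\rangle}{\|g_k\|^2}g_k\right]. \tag{12}$$

In both cases $d_k=\ell_k(x_k)$.

**Lemma 4.** *Consider a formal run with bounded $g_k$ and positive $d_k$. Suppose that:*

- **(A)** *$\ell_j(0)\le0$ and $\ell_j(x_k)\le d_k$ for all $j\ge1$ and $k\ge0$;*
- **(B)** *$\ell_j(x_{k-1}+\Delta_k)\le\ell_k(x_{k-1}+\Delta_k)$ for every $j$ and every turn $k$;*
- **(C)** *$\langle g_{k+1},\Delta_k\rangle>0$ for every advance $k$.*

*Then $\phi=\sup\{0,\ell_1,\ell_2,\dots\}$ is convex and Lipschitz, with minimum $\phi(0)=0$. Under either rule, Algorithm 1 generates the points $x_k$, and $\phi(x_k)=d_k$.*

*Proof:* The assertions about $\phi$ follow from (A) and the boundedness of the $g_k$. Assume inductively that $y_k=x_{k-1}+m_{k-1}$, and put $z=x_{k-1}+\Delta_k=y_k-g_k$.

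In an advance, (A) and convexity give $\phi=\ell_k$ on the segment $[x_{k-1},x_k]$, which contains $z$. In a turn, (B) gives $\phi(z)=\ell_k(z)$. In both cases $g_k\in\partial\phi(z)$, so $z_k=z$.

Consider the ray from $x_{k-1}$ through $z_k$. In a turn, $\phi\ge\ell_k>d_{k-1}$ on this ray except at its origin. In an advance, $\phi$ decreases strictly up to $x_k$, and beyond that point $\phi\ge\ell_{k+1}>d_k$ by (C). Under both rules, Step 4 therefore selects the prescribed point.

Step 6 gives $\eta_k=2+2(\phi(z_k)-\phi(x_k))/\|g_k\|^2$. Substitution in Step 7 yields $y_{k+1}-x_k=m_k$, with $m_k$ as in (11) or (12). ■

We next describe advances in a plane, which we identify with $\mathbb C$. For $\sigma>0$ and $0<\omega<\pi/2$, put

$$\chi=i\sigma e^{-i\omega},\qquad \Delta_k=\frac{m_{k-1}}{1-\chi},\qquad g_k=-\chi\Delta_k .$$

Then $\|g_k\|=\sigma\|\Delta_k\|$ and $\arg g_k=\arg\Delta_k-\pi/2-\omega$, so this is an advance. Formula (11) becomes

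$$m_k=\gamma_k\big(B(\omega)+\chi-\mu/t_k\big)\Delta_k,\qquad B(\omega)=\mu-(\mu-1)e^{-2i\omega}. \tag{13}$$

These formulas extend continuously to $\omega=0$, where $B=1$. Note that

$$|B(\omega)|^2=1+4\mu(\mu-1)\sin^2\omega .$$

Fix $\omega_0\in(0,1/20]$ so small that $B_0=B(\omega_0)$ satisfies $|B_0-1|\le1/20$. Then $\arg B_0>0$ and $b:=|B_0|^{1/2}>1$.

The next lemma constructs a *leg*, a sequence of advances from one coordinate axis to another.

**Lemma 5.** *For all sufficiently small $\theta>0$, depending only on $\mu$, the following holds. Let $e,e'$ be orthonormal, and suppose that $x_K=re$, $d_K=d>0$ and $\|m_K\|=h$, where*

$$h\le\theta r,\qquad r\le\theta hK,\qquad d\le\theta h^2. \tag{14}$$

*Prescribe $r'\in[r,(1+\theta)r]$, a number $\varepsilon>0$, and a type, either plain or boosted. Then the direction of $m_K$ and advances $K+1,\dots,K'-1$ can be chosen in the plane of $e,e'$ so that $x_{K'-1}=r'e'$ and the following hold on the leg.*

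- **(a)** *The unit vectors along $m_K$, $m_{K'-1}$ and each $\Delta_k$ have $e$-component at most $-1/3$ and $e'$-component at least $1/3$. Both components of $g_k/\|g_k\|$ are at least $1/3$.*
- **(b)** *$3d/r\le\|g_k\|\le h/100$ and $|\langle g_k,\Delta_k\rangle|\le d\|\Delta_k\|/(3r)$.*
- **(c)** *$\ell_j(x_k)\le d_k$ for $K<j<K'$ and $K\le k<K'$. Also $\langle g_{k+1},\Delta_k\rangle>0$ for $K<k<K'-1$.*
- **(d)** *Put $h'=\gamma_{K'}\|m_{K'-1}\|$ and $d'=d_{K'-1}$. On a plain leg,*
 $$\max\{1/2,(K/K')^{5\mu}\}\,h\le h'\le h,\qquad d'\ge(d^{-1/2}+\varepsilon)^{-2}.$$
 *On a boosted leg, $bh\le h'\le2h$ and $d'\ge d(1-\mu h/r)$.*

*Proof:* Identify $e,e'$ with $1,i$. Asymptotic notation refers to $\theta\to0$, uniformly in everything except $\mu$. The advances commute with rotations, so we begin with $m_K=h$ and rotate the leg about $x_K$ at the end.

Put $l=\|r'e'-re\|$ and $\lambda=0.1/\sin0.1$. Let $h_*=h$ on a plain leg and $h_*=|B_0|h$ on a boosted leg, and put $J=\lceil\lambda l/(\mu h_*)\rceil$. Then $J$ is of order $r/h$. By (14), $J\to\infty$ and $J/K=o(1)$.

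A boosted leg begins with one advance with $\omega=\omega_0$ and $\sigma=4d/(rh)=o(1)$. This advance has $\|g_k\|=(4+o(1))d/r$ and multiplies the momentum by $B_0+o(1)$.

Both types then make $J$ *coasting* advances with $\sigma=\psi/J$ and $\omega=\tau$, where $\psi\in[0.05,0.2]$. We first examine the limiting case $\tau=0$. By (13), a coasting advance then multiplies $\|m_{k-1}\|$ by a factor between $\gamma_k(1-\mu/t_k)$ and $\gamma_k$. This factor lies strictly between $1-4\mu/k$ and $1$. The coasting vectors therefore satisfy

$$\|\Delta_k\|=(1+o(1))h_*,\qquad \arg(\Delta_{k+1}/\Delta_k)=(2+o(1))\psi/J .$$

Summing the displacements $\mu\Delta_k$ gives

$$\|x_{K'-1}-x_K\|=\Big(\lambda\frac{\sin\psi}\psi+o(1)\Big)l. \tag{15}$$

This exceeds $l$ at $\psi=0.05$ and is less than $l$ at $\psi=0.2$. The directions of $m_K$, $m_{K'-1}$ and all the $\Delta_k$ differ from that of $x_{K'-1}-x_K$ by at most $\psi+\arg B_0+o(1)<0.27$.

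Still at $\tau=0$, the coasting gradients have norm of order $h^2/r$ and are orthogonal to $\Delta_k$. Together with (14) and $\sin\omega_0\le1/20$, this gives (b) with strict inequalities. The inequalities in (d) are also strict: coasting does not change $d_k$, we have $K'/K=1+o(1)$, and $1-4\mu/k\ge(1-1/k)^{5\mu}$ for large $k$.

The arguments of the $\Delta_k$ increase strictly, by less than $\pi/4$ in total. Hence any two advances $j<k$ of the leg satisfy

$$\langle g_j,\Delta_k\rangle<\langle g_k,\Delta_k\rangle,\qquad\langle g_k,\Delta_j\rangle>0. \tag{16}$$

By compactness, all these strict inequalities persist for some $\tau>0$, simultaneously for every $\psi\in[0.05,0.2]$. Fix such a $\tau$. By the intermediate value theorem, choose $\psi$ so that $\|x_{K'-1}-x_K\|=l$, and rotate so that $x_{K'-1}=r'e'$. The chord now has argument $3\pi/4+o(1)$. Since $\cos(\pi/4+0.35)>1/3$, we obtain (a).

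Finally, $d_k-\ell_j(x_k)$ vanishes at $k=j-1$ and at $k=j$. Its increment at iteration $k$ is $\mu\langle g_k-g_j,\Delta_k\rangle$. By (16), this increment is negative for $k<j$ and positive for $k>j$. This and (16) prove (c). ■

**Proposition 6.** *There are two formal runs that satisfy the hypotheses of Lemma 4. In the first, the $x_k$ and $\Delta_k$ are bounded and $d_k\ge\kappa_0/\ln^2(k+1)$ for all $k\ge1$, where $\kappa_0>0$. In the second, $\inf_kd_k>0$.*

*Proof:* Put $C_1=5\mu/\ln b$. Fix $\theta$ small enough for Lemma 5, with $\theta\le\min\{1/20,\,1/(2\mu),\,1/(4C_1)\}$. Then fix an integer $K_1$ that is sufficiently large in terms of $\theta$ and $\mu$.

The run visits vertices $V_q=r_qe_q$ for $q\ge1$, with $r_1=1$. The last turn at $V_q$ is iteration $K_q$, and it is followed by leg $q$, from $V_q$ to $V_{q+1}$. Write $h_q=\|m_{K_q}\|$ and $c_q=d_{K_q}$.

*Turns.* Suppose that $m_{k-1}=M_k\nu$, where $\nu$ is a unit vector. Let $\nu'\ne\nu$ be another unit vector, and let $0<a\le M_k/4$. The choice $g_k=a(\nu-\nu')$ gives

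$$\Delta_k=(M_k-a)\nu+a\nu',\qquad \langle g_k,\Delta_k\rangle\ge\tfrac12aM_k(1-\langle\nu,\nu'\rangle),\qquad m_k=\gamma_kM_k\nu'. \tag{17}$$

Thus a turn can produce any new direction, and the new speed does not depend on that direction. Every turn at $V_q$ uses $a=h_q/4$.

*Start.* For $1\le k<K_1$, put

$$\alpha_k=\frac k{20K_1},\qquad \nu_k=\sqrt{1-\alpha_k^2}\,e_{-k}-\alpha_ke_1 .$$

Let $\nu_{K_1}$ be the initial direction of leg 1. Set

$$G=\theta t_{K_1+1}/\mu,\quad c_1=\frac{\theta}{80K_1},\quad g_1=-G\nu_1,\quad x_0=e_1-\mu G\nu_1,\quad d_0=c_1+\mu G^2 .$$

Iteration 1 is an advance with $x_1=V_1$, $d_1=c_1$ and $m_1=\mu G\nu_1/t_2$. Iteration $k=2,\dots,K_1$ is the turn from $\nu_{k-1}$ to $\nu_k$. Then $h_1=\theta$. As $K_1$ is large, we have $G\ge\theta$ and $c_1\le\theta^3/16$.

*Legs.* Leg $q$ is given by Lemma 5 with $e=e_q$, $e'=e_{q+1}$, $K=K_q$ and $\varepsilon=2^{-q}$. It is boosted exactly when $h_q<2\sqrt{c_q/\theta}$. It is followed by a single turn, with index $K_{q+1}=K'$, to the initial direction of leg $q+1$. In the first run, $r_q=1$ for all $q$. In the second, $r_{q+1}=(1+\theta)r_q$ if leg $q$ is boosted, and $r_{q+1}=r_q$ otherwise.

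We verify (14) by induction. Part (d) and the rule for boosting preserve the inequalities

$$c_q\le\theta h_q^2,\qquad h_q\le\theta. \tag{18}$$

Indeed, a plain leg gives $\sqrt{c_q/\theta}\le h_{q+1}\le h_q$, and a boosted leg gives $h_q\le h_{q+1}\le4\sqrt{c_1/\theta}\le\theta$.

Let $N_q$ be the number of boosted legs before leg $q$. Part (d) gives $h_q\ge b^{N_q}(K_1/K_q)^{5\mu}h_1$. Since $h_q\le h_1$,

$$N_q\le C_1\ln K_q,\qquad r_q\le(1+\theta)^{N_q}\le K_q^{1/4}. \tag{19}$$

We have $(1-u)^{-1/2}\le1+u$ for $0\le u\le1/2$. Hence a boosted leg satisfies

$$c_{q+1}^{-1/2}\le c_q^{-1/2}\Big(1+\frac{\mu h_q}{r_q}\Big)\le c_q^{-1/2}+\frac{2\mu}{\sqrt\theta\,r_q}.$$

Summing over the legs gives

$$c_q^{-1/2}\le c_1^{-1/2}+1+\frac{2\mu}{\sqrt\theta}\sum_{\substack{q'<q\\ q'\text{ boosted}}}\frac1{r_{q'}}. \tag{20}$$

By (19) and (20), $r_qc_q^{-1/2}\le C_2K_q^{3/4}$, where $C_2$ depends only on $\mu$ and $\theta$. Since $K_q\ge K_1$ is large,

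$$r_q\le K_q\sqrt{\theta c_q}\le\theta h_qK_q .$$

This completes the induction.

In the first run, (19) and (20) give $c_{q+1}^{-1/2}=O(\ln K_q)$, which is the asserted bound on $d_k$. In the second, the sum in (20) is bounded by a convergent geometric series, so $\inf_kd_k>0$. In both runs, $\|g_j\|\le\theta/2$ for $j\ge2$ and the $\Delta_k$ are bounded. It remains to check (A), (B) and (C).

*Condition (A).* For $k\ge1$, the point $x_k$ lies on one of the legs. By (a), $0\le x_k^{(q)}\le r_q$ for all $q\ge1$, and its other coordinates vanish. We claim that

$$d_k\ge c_q\,x_k^{(q)}/r_q\qquad(k\ge1,\ q\ge1). \tag{21}$$

Before leg $q$ we have $d_k\ge c_q$, and after it $x_k^{(q)}=0$. On leg $q$, each advance lowers $x^{(q)}$ by at least $\mu\|\Delta_k\|/3$ and lowers $d_k$ by at most $\mu\|\Delta_k\|c_q/(3r_q)$. This proves (21).

Let $x$ be $0$ or some $x_k$ with $k\ge1$. Suppose first that $j$ is a turn at $V_q$, or that $j=q=1$. Then $\ell_j(V_q)=c_q$, and $g_j$ has nonpositive components along $e_{q'}$ for all $q'\ge1$ with $q'\ne q$. Also $g_j^{(q)}\ge c_q/r_q$. For $j<K_1$ this follows from the choice of $c_1$. For $j=K_q$ it follows from (18) and

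$$g_{K_q}^{(q)}\ge\frac{h_q}4\Big(\frac13-\frac1{20}\Big)\ge\frac{h_q}{16}. \tag{22}$$

Consequently $\ell_j(x)\le c_qx^{(q)}/r_q$, and (21) applies.

Suppose next that $j$ is an advance on leg $q$. Points of that leg are covered by (c). For the other choices of $x$, either $x^{(q+1)}=0$ or $x^{(q)}=0$. By (a) and (b), both components of $g_j$ are at least $c_q/r_q\ge c_{q+1}/r_{q+1}$. Comparison with $V_q$ or with $V_{q+1}$, respectively, gives

$$\ell_j(x)\le c_qx^{(q)}/r_q\qquad\text{or}\qquad \ell_j(x)\le c_{q+1}x^{(q+1)}/r_{q+1}.$$

Again (21) applies. Finally, $\ell_j(x_0)\le c_1+\mu G\|g_j\|\le d_0$ for every $j$.

*Condition (B).* Let $k$ be a turn at $V_q$, and let $j\ne k$. Every turn has $\langle\nu,\nu'\rangle\le1/20$, so (17) gives

$$\langle g_k,\Delta_k\rangle\ge h_qM_k/9,\qquad\|\Delta_k\|\le M_k .$$

By (A), it suffices to show that $\langle g_j,\Delta_k\rangle\le h_qM_k/9$ or that $\ell_j(V_q+\Delta_k)\le0$. The following cases are exhaustive.

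1. *$j,k\le K_1$.* Distinct vectors among $\nu_1,\dots,\nu_{K_1}$ have scalar products in $[0,1/20]$. Hence $\langle g_1,\Delta_k\rangle\le0$. For $j\ge2$,
$$\langle g_j,\Delta_k\rangle\le a\langle\nu_{j-1},\Delta_k\rangle\le a(M_k/20+a)\le\tfrac3{40}h_1M_k .$$
2. *$k<K_1<j$.* The projection of $\Delta_k$ onto the span of $e_1,e_2,\dots$ has norm at most $M_k/20$. Hence $\langle g_j,\Delta_k\rangle\le h_1M_k/40$.
3. *$j<K_1<k$.* The two vectors share only the coordinate $e_1$, where $g_j^{(1)}>0$ and $\Delta_k^{(1)}\le0$. Hence $\langle g_j,\Delta_k\rangle\le0$.
4. *$k=K_q$, and $j$ is an advance on leg $q'$.* The vectors are orthogonal unless $|q'-q|\le2$. In the latter case (b) and (d) give $\|g_j\|\le h_{q'}/100\le h_q/25$.
5. *$k=K_q$ and $j=K_{q'}$, with $q'\ne q$.* By (22), $\ell_j(V_q)\le c_{q'}-h_{q'}/16$. Also $\|g_j\|\le h_{q'}/2$ and $M_k\le2\theta$. By (18),
$$\ell_j(V_q+\Delta_k)\le h_{q'}(\theta^2+\theta-1/16)\le0 .$$

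*Condition (C).* For $k=1$ we have $\langle g_2,\Delta_1\rangle=aG(1-\langle\nu_1,\nu_2\rangle)>0$. Inside a leg we use (c). After the last advance $k$ of a leg, $g_{k+1}=a(\nu-\nu')$, and (a) gives $\langle\nu,\Delta_k\rangle>0>\langle\nu',\Delta_k\rangle$. ■

**Theorem 7.** *For every $\mu>1$ there is a constant $\kappa>0$ with the following properties. Let $0<\mathcal L\le L$ and $N\ge1$. Run Algorithm 1 with $L_k=L$ and with either the shift rule (5) or the line-search rule.*

**(i)** *For every $D>0$ there are a problem (1) on $\mathbb C^{N+3}$ and a point $x_0$ such that $\{x:\Psi(x)\le\Psi(x_0)\}$ lies within distance $D$ of a minimizer and*

$$\Psi(x_k)-\Psi^*\ge\frac{\kappa LD^2}{\ln^2(k+1)}\qquad(1\le k\le N).$$

**(ii)** *For every $R_0>0$ there are a problem (1) on $\mathbb C^{N+3}$ and a point $x_0$ such that $\operatorname{dist}(x_0,X^*)\le R_0$ and*

$$\Psi(x_N)-\Psi^*\ge\kappa LR_0^2 .$$

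*In both problems, $f(x)=\frac12\|Ax\|^2$ with $\|A\|^2=\mathcal L$, and $\phi$ is a maximum of finitely many affine functions.*

**(iii)** *On a separable Hilbert space there is a single problem, with $f=0$ and with $\phi$ convex, Lipschitz and attaining its minimum, for which $\lim_k\Psi(x_k)>\Psi^*$ from some starting point.*

*Proof:* Replacing $\Psi$ by $L\beta^2\Psi(\cdot/\beta)$ and $x_0$ by $\beta x_0$ transforms a run with parameter $1$ into a run with parameter $L$. The iterates are multiplied by $\beta$. It therefore suffices to treat $L=1$ and one value of $D$ or $R_0$ that depends only on $\mu$.

Part (iii) follows from Lemma 4 and the second run of Proposition 6.

For (i) and (ii), the first $N$ iterations of either run lie in the real span of $x_0,g_1,\dots,g_{N+1}$. Embed this span isometrically in the first $N+2$ coordinates of $\mathbb C^{N+3}$. Let $Ax$ be $\sqrt{\mathcal L}$ times the last coordinate. Then $f$ and $\nabla f$ vanish on the span and do not affect the iterations.

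For these iterations, the proof of Lemma 4 uses only that $\phi$ is convex and that

$$\phi\ge\phi_N:=\max\{0,\ell_1,\dots,\ell_{N+1}\},$$

with equality at $0,x_0,\dots,x_N,z_1,\dots,z_N$. Taking $\phi=\phi_N$ in the second run proves (ii).

For (i), use the first run, and let $S$ bound the norms of all its points $x_k$ and $z_k$. Choose a polyhedral norm $\pi$ with $\|x\|/2\le\pi(x)\le\|x\|$, and put $\phi=\max\{\phi_N,\pi-S\}$. The initial sublevel set then lies within distance $2(S+d_0)$ of the minimizer $0$. This number depends only on $\mu$. ■

Theorems 2 and 7(i) together prove (4).

## VI. DISCUSSION

Table I compares the guarantees. The first row also holds for MFISTA with arbitrary better points, as long as $\eta_k$ is replaced by $1$ in Step 7 [5]. The exponential slowdown therefore requires both the better point and its conversion into momentum.

**Table I:** Worst-case errors for constant $L\ge\mathcal L$.

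| Method | Bound |
|---|---|
| MFISTA [3] | $2LR^2/(k+1)^2$ |
| MFISTA-VA, if $\eta_k$ is nonincreasing [1] | $2LR^2/(\eta_k(k+1)^2)$ |
| MFISTA-VA without better points | $LR^2/(k+1)$ |
| MFISTA-VA with shift $\mu>1$ or line search, in terms of $D$ | $\Theta(LD^2/\ln^2k)$ |
| The same, in terms of $R$ alone | no dimension-free bound tends to zero |

In our examples $\eta_k\ge2$ at every iteration, so the step-size conditions of [1] hold with room to spare. The monotonicity hypothesis of (3) thus cannot simply be dropped, even for the shift used in the experiments of [1]. The truncation of [5] restores the $O(1/k^2)$ rate and rules out these examples.

Theorem 2 also gives a convergence guarantee for the two MRI models of [1], with exact proximal steps, constant $L>\mathcal L/2$ and any better points. For the nuclear norm the sublevel sets are bounded. For $\phi(x)=\lambda\|Tx\|_1$ they are bounded modulo $\ker A\cap\ker T$, along which $\Psi$ is constant. In both cases $D$ is finite.

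Our lower bounds use specially constructed regularizers and small constants, so they do not predict slow convergence on MRI data. We have not determined whether the logarithmic rate occurs for the $\ell_1$-norm, or whether the method can fail to minimize a fixed finite-dimensional problem. We also do not claim that Proposition 3 is sharp.

## VII. SUMMARY

A better point can make MFISTA-VA exponentially slower. For constant $L\ge\mathcal L$, with any fixed shift $\mu>1$ or with exact line search, the worst-case error over all dimensions is of order $LD^2/\ln^2k$ when the initial sublevel set lies within distance $D$ of the solutions. No other choice of better points gives a worse order. Without control of $D$ there is no dimension-free rate for these two rules, and convergence can fail in Hilbert space.
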